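\documentclass[twocolumn,prl]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\wt}{\widetilde}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ag}{A_{\mathrm{g}}}
\newcommand{\Bg}{B_{\mathrm{g}}}
\newcommand{\Kg}{K_{\mathrm{g}}}
\begin{document}
\title{Best Rules for Stochastic Annealing with Symmetric Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a simulation that uses one noisy energy estimate per move has a best acceptance rule: one that obeys detailed balance and accepts every move at least as often as any other such rule. The error distribution is taken to be known and symmetric. If its tails are lighter than Poisson, a best rule exists at arbitrarily high temperatures only for Gaussian errors. For integer errors with all exponential moments, one exists at high temperature if and only if the errors are infinitely divisible. For infinitely divisible errors with an exponential moment, the Wiener-Hopf formula of Ball, Fink and Bowler is best whenever it defines a probability, and we find exactly when it does so at high temperature.
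\end{abstract}

\maketitle

We study Monte Carlo simulations in which each move must be accepted or rejected on the strength of one noisy estimate of its energy change. With exact energies the choice of rule is settled by Peskun's theorem \cite{peskun}. The Metropolis rule \cite{metropolis} accepts every move at least as often as any other rule obeying detailed balance, and therefore gives the least asymptotic variance for every observable. In this letter we ask for which error distributions a rule with this property still exists. Our answers, for symmetric errors and mostly at high temperature, turn on infinite divisibility and on the complex zeros of the transform of the error distribution.

For Gaussian errors Ceperley and Dewing \cite{ceperley} found the exact penalty rule and conjectured that it is nearly optimal. Ball, Fink and Bowler \cite{bfb} treated general known errors by Wiener-Hopf factorisation. They argued that their solution should be optimal, while noting that it is not guaranteed to lie between $0$ and $1$. Later work has placed noisy rules in a general framework \cite{nicholls}, ordered different noises under a fixed rule \cite{vihola}, and optimised sequential sampling of Gaussian estimates \cite{bbm}. Other methods store estimates from one move to the next \cite{roberts,sanderski}. We know of no study of which errors admit a best rule.

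Let a move with true energy change $\Delta$ produce the estimate $x=\Delta+\xi$. The error $\xi$ is drawn afresh each time from a known probability distribution $F$, which need not have a density. \emph{Throughout, $F$ is symmetric}, as it is when $x$ is the difference of two energies measured with independent, identically distributed errors. A \emph{rule} is a Borel function $A$ with $0\leq A\leq1$, giving the probability of acceptance when the estimate is $x$. The net acceptance probability is the convolution $K=F*A$, and detailed balance at inverse temperature $\beta>0$ reads
\begin{equation}
K(\Delta)=e^{-\beta\Delta}K(-\Delta).\label{db}
\end{equation}
We call the rule \emph{exact} if this holds on the whole real line. An exact rule is \emph{best} if its $K$ is at least that of every other exact rule, again on the whole line. Relations between functions are meant almost everywhere. When $F$ has a density, $K$ is continuous and this makes no difference.

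We write $\wt F(p)=\int e^{-py}F(dy)$, and similarly for functions. Call a function or measure $Q$ \emph{balanced} if $e^{\beta x/2}Q$ is even, so that eq.~(\ref{db}) says that $K$ is balanced. Convolution preserves this property. When $e^{\beta x/2}Q$ is integrable, it is equivalent to $\wt Q(p)=\wt Q(-\beta-p)$ on the line $\re p=-\beta/2$. A balanced function $Q\leq1$ satisfies
\begin{equation}
Q(x)\leq M(x)=\min(1,e^{-\beta x}),\label{met}
\end{equation}
which is the noiseless optimality of Metropolis. Applied to $K$, this shows that $e^{\beta x/2}A$ is integrable for every exact rule.

Two constructions from Ref.~\cite{bfb} will be needed. Suppose that $\wt F(\beta)<\infty$, and put
\begin{equation}
Gh(x)=\int e^{-\beta(x+y)/2}\,h(x-y)\,F(dy).\label{G}
\end{equation}
If $h$ is bounded and even then $F*Gh$ is balanced, because $e^{\beta x/2}(F*Gh)$ is the convolution of $h$ with $e^{-\beta y/2}F$ and with the mirror image of that measure. Taking $h$ proportional to $e^{-\beta|x|/2}$ gives their general exact rule
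\begin{equation}
\Ag(x)=\frac{1}{\wt F(\beta)}\int M(x-y)\,e^{-\beta y}F(dy).\label{general}
\end{equation}

A small example shows how a best rule can fail to exist. Let $\xi=\pm1$, and for this paragraph only let the energy changes be the even integers. Then $\Ag$ accepts every downhill move. A best rule $A$ would do the same, so the two would have equal $K$ at all $\Delta\neq0$. Hence $A-\Ag$ would alternate in sign with constant modulus along $x=1,3,5,\dots$. It also tends to zero, so $A=\Ag$. Now put $q=e^{-2\beta}$ and change $\Ag$ at $x=-5,1,3,5$ by
\[
-t,\qquad tq^{2}(1-q),\qquad-tq^{2}(1-q),\qquad-tq^{3}.
\]
For small $t>0$ the result is a rule obeying eq.~(\ref{db}), and it has larger $K(0)$. By rejecting a few moves that look steeply downhill we can accept more level ones.

We first identify errors for which no such trade is possible. Let $F$ be infinitely divisible, with $\wt F(\gamma)<\infty$ for some $\gamma>0$. Its L\'evy-Khintchine representation \cite{sato} is
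\begin{equation}
\log\wt F(p)=\frac{\sigma^{2}p^{2}}{2}+\int(e^{py}+e^{-py}-2)\,\Pi(dy),\label{lk}
\end{equation}
valid wherever $\wt F(\re p)<\infty$. Here $\Pi\geq0$ is the distribution of jump sizes, a measure on $(0,\infty)$. We consider only temperatures with $\wt F(\beta/2)<\infty$, since otherwise eq.~(\ref{met}) leaves $A=0$ as the only exact rule. Define
\begin{equation}
\Lambda=(1-e^{-\beta y})\,\Pi,\qquad\Phi(p)=\int(1-e^{-py})\,\Lambda(dy).\label{Phi}
\end{equation}
Assign the positive jumps to one Wiener-Hopf factor and the negative jumps to the other, and give the Gaussian part its penalty. The formula of Ball, Fink and Bowler, their eq.~(17), then becomes
\begin{equation}
\wt A_{\star}(p)=\frac{-\beta}{p(p+\beta)}\,e^{\beta\sigma^{2}p/2+\Phi(p)}\label{wh}
\end{equation}
on $\re p=-\beta/2$, the first factor being $\wt M(p)$.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $F$ be symmetric and infinitely divisible, with an exponential moment. Whenever eq.~(\ref{wh}) is the transform of a rule $A_{\star}$, that rule is exact and best. This happens at all sufficiently high temperatures if
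\begin{equation}
\sup_{\epsilon>0}\ \epsilon\,\Pi(\epsilon,\infty)<\infty,\label{small}
\end{equation}
and at no temperature otherwise.}\medskip

The idea is to split the error into a balanced part, which must be tolerated, and a one-sided part, which can be cancelled. We have $F=s*\ell$, where
\begin{align}
\log\wt\ell(p)&=-\beta\sigma^{2}p/2-\Phi(p),\label{ell}\\
\log\wt s(p)&=\sigma^{2}p(p+\beta)/2\nonumber\\
&\quad+\int(e^{py}-1)(1-e^{-(p+\beta)y})\,\Pi(dy).\label{s}
\end{align}
Both are probability distributions, being of L\'evy-Khintchine form. Indeed $\ell$ has positive jumps $\Lambda$, while $s$ has negative jumps $\Pi$ and positive jumps $e^{-\beta y}\Pi$. Since $\wt s$ does not vanish and is invariant under $p\rightarrow-\beta-p$,
\begin{equation}
A\text{ is exact}\iff\ell*A\text{ is balanced}.\label{reduce}
\end{equation}
For an exact rule eq.~(\ref{met}) now gives $\ell*A\leq M$, and so $K\leq s*M$. Equation~(\ref{wh}) says precisely that $\ell*A_{\star}=M$. This proves the first assertion.

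Suppose next that $A_{\star}$ is a rule. Then $\ell*(1-A_{\star})=1-M$, so for $\lambda>0$ the nonnegative function $1-A_{\star}$ has transform $\beta/[\lambda(\lambda+\beta)\wt\ell(\lambda)]$. Such a transform is log-convex, which forces
\begin{equation}
\int y^{2}e^{-\lambda y}\Lambda(dy)\leq\frac{1}{\lambda^{2}}+\frac{1}{(\lambda+\beta)^{2}}\leq\frac{2}{\lambda^{2}}.\label{convex}
\end{equation}
Taking $\lambda=1/\epsilon$ gives $\Lambda(\epsilon,2\epsilon]\leq2e$. Thus $\Pi(\epsilon,2\epsilon]=O(1/\epsilon)$ for $\epsilon\leq1$. Summing over dyadic intervals, and using the exponential moment for large jumps, gives eq.~(\ref{small}).

It remains to show that eq.~(\ref{small}) makes $A_{\star}$ a probability at high temperature. The Gaussian part only translates $A_{\star}$, so we set $\sigma=0$. For later use we allow $\Lambda$ to be signed. When it has finite total variation, $e^{\Phi}$ is the transform of
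\[
\ell^{-1}=e^{\Lambda(0,\infty)}\sum_{n\geq0}\frac{(-\Lambda)^{*n}}{n!},
\]
a signed measure of unit mass on $[0,\infty)$, and $A_{\star}=\ell^{-1}*M$. This function is continuous and equals $1$ for $x\leq0$.

\medskip\noindent\textbf{Lemma.} \emph{There is an absolute constant $c>0$ with the following property. If a finite signed measure $\Lambda$ on $(0,\infty)$ satisfies
\begin{equation}
\int_{(0,x]}y\,|\Lambda|(dy)\leq cx,\quad\int(e^{2\beta y}-1)\,|\Lambda|(dy)\leq c\label{hyp}
\end{equation}
for all $x>0$, then $\frac12\leq e^{\beta x}A_{\star}(x)\leq2$ and $A_{\star}(x)<1$ for all $x>0$.}\medskip

To prove this, choose units in which $\beta=1$, and let $C$ denote absolute constants. Every interval $(x/2,x]$ has $|\Lambda|$-mass at most $2c$. In the strip $-2\leq\re p\leq0$ we have
\[
|1-e^{-py}|\leq e^{2y}-1+\min(2,|p|y).
\]
Splitting the integral for $\Phi$ at $y=1/(2+|p|)$ and at $y=1$ gives $|\Phi(p)|\leq Cc\log(2+|p|)$. For small $c$ it follows that
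\begin{equation}
|e^{\Phi(p)}-1|\leq Cc\,(2+|p|)^{1/2}.\label{growth}
\end{equation}
In the inversion formula
\begin{equation}
A_{\star}(x)-M(x)=\frac{1}{2\pi i}\int_{\re p=-\frac12}\frac{1-e^{\Phi(p)}}{p(p+1)}\,e^{px}dp\label{invert}
\end{equation}
we may therefore move the contour to $\re p=-2$, collecting the pole at $-1$. This gives $|A_{\star}-M|\leq Cc\,e^{-x}$ for $x\geq0$. For small $c$ the two-sided bound follows, and with it $A_{\star}<1$ for $x\geq1$.

For $0<x\leq1$ consider $B=1-A_{\star}$, whose transform is $e^{\Phi(p)}/[p(p+1)]$ for $p>0$. Differentiating in $p$ and inverting gives
\begin{equation}
xB(x)=\int_{0}^{x}B(x-y)\left[(1+e^{-y})\,dy-y\Lambda(dy)\right].\label{volterra}
\end{equation}
Put $Y(x)=\int_{0}^{x}B$. Since $B(x)\sim e^{\Lambda(0,\infty)}x$ as $x\downarrow0$, we have $xB>Y>0$ for small $x$. Suppose that this first fails at $x_{1}\leq1$. Then $Y/x$ increases up to $x_{1}$, where it equals $B(x_{1})>0$. Let $m$ be the maximum of $B$ on $[0,x_{1}]$. Equation~(\ref{volterra}), used at the maximum and then at $x_{1}$, gives
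\begin{align*}
m&\leq2B(x_{1})+cm,\\
B(x_{1})&\geq(1+e^{-1})B(x_{1})-cm.
\end{align*}
These are incompatible when $c\leq1/10$. Hence $B>0$ on $(0,1]$, and the lemma is proved.

Under eq.~(\ref{small}) the first integral in eq.~(\ref{hyp}) is at most $\beta\int_{(0,x]}y^{2}\Pi(dy)=O(\beta x)$. The second is at most $2\beta^{2}\int y^{2}e^{2\beta y}\Pi(dy)=O(\beta^{2})$. So both conditions hold for small $\beta$. If $\Lambda$ is infinite we apply the lemma to its restriction to $y>\epsilon$, and let $\epsilon\rightarrow0$ in eq.~(\ref{invert}) by dominated convergence. The limit is a rule bounded by $2M$, with transform (\ref{wh}). This completes the proof of Theorem 1.

Several familiar errors can be treated at every temperature. Suppose that
\begin{equation}
\Pi(dy)\leq\frac{dy}{y(e^{\beta y}-1)}.\label{logistic}
\end{equation}
The right side is the jump measure of the logistic noise which underlies Glauber's rule, and which Seita \emph{et al.} \cite{seita} used to absorb sampling errors. Then $\Lambda\leq e^{-\beta y}dy/y$, the jump measure of the exponential distribution whose tail probability is $M$. The difference of these two measures is the jump measure of a nonnegative, driftless, infinitely divisible variable $\Theta$, and
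\begin{equation}
A_{\star}(x)=\operatorname{Prob}\left(\Theta>x+\beta\sigma^{2}/2\right)
\end{equation}
is visibly a rule.

The densities proportional to $e^{-\gamma|y|}$, $\operatorname{sech}^{2}(\gamma y/2)$ and $\operatorname{sech}\gamma y$ have jump densities \cite{sato,steutel}
\[
\frac{e^{-\gamma y}}{y},\qquad\frac{1}{y(e^{\gamma y}-1)},\qquad\frac{1}{2y\sinh\gamma y}.
\]
All three satisfy eq.~(\ref{logistic}) when $\beta\leq\gamma$. This is the whole attainable range \cite{bfb}, since any nonzero rule has $K(\Delta)$ at least a constant times $e^{-\gamma\Delta}$ for $\Delta>0$. In particular the rule of Ref.~\cite{bfb} for two-sided exponential errors is best.

The elementary case $\Pi=0$ says that the penalty rule $M(x+\beta\sigma^{2}/2)$ is best at every temperature. The slightly better numerical solutions of Ref.~\cite{ceperley} imposed detailed balance only on a grid. In Ref.~\cite{bfb} the penalty rule was reached as a limit, through sums of $N$ two-sided exponentials with $\gamma\propto\sqrt{N}$. The functions along that route cease to be probabilities for large $N$: at $\lambda=\gamma$ the left side of eq.~(\ref{convex}) is asymptotic to $N\beta/4\gamma^{3}$, which eventually exceeds $2/\gamma^{2}$.

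We now show that the trade found for $\xi=\pm1$ is general. Nothing is assumed about the shape of the rule or the smoothness of the errors.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $F$ be symmetric with all exponential moments finite. If the entire function $\wt F$ has a complex zero, then at all sufficiently high temperatures there is no best rule.}\medskip

Suppose that $A$ is best, for $\beta\leq1$ in a sequence tending to zero. We shall construct an exact rule which beats it for some energy changes. In this proof all constants are independent of $\beta$ and $x$, and inequalities are asserted for sufficiently small $\beta$.

Put $B=1-A$, $\Bg=1-\Ag$ and $\Kg=F*\Ag$. Taking transforms in $1-K\leq1-\Kg$ and cancelling $\wt F(\lambda)$, we find for every $\lambda>0$
\begin{equation}
\wt B(\lambda)\leq\wt\Bg(\lambda)=\frac{\beta\wt F(\lambda+\beta)}{\lambda(\lambda+\beta)\wt F(\beta)}\leq\frac{\beta\wt F(\lambda+1)}{\lambda^{2}}.\label{laplace}
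\end{equation}
The choice $\lambda=1/x$ gives
\begin{equation}
\int_{-\infty}^{x}(B+\Bg)\leq C\beta x^{2}\qquad(x\geq1).\label{mass}
\end{equation}

Our first step is to show that $A$ rejects enough at positive $x$ to leave room for a change. We claim that
\begin{equation}
\frac{B(x)-B(-x)}{\beta}\rightarrow x\label{odd}
\end{equation}
when integrated against any smooth function of compact support, uniformly over bounded translations of that function. This holds with $\Bg$ in place of $B$, because $\Bg(x)/\beta\rightarrow\int(x-y)_{+}F(dy)$ locally uniformly and $F$ is symmetric. So put $b=(A-\Ag)/\beta$ and $u(x)=b(x)-b(-x)$, both of which are integrable. We must show that $u\rightarrow0$.

The function $D=F*b$ is balanced, with $0\leq D\leq(1-\Kg)/\beta$. Hence $v=F*u$ obeys
\[
|v(x)|=|D(x)-D(-x)|\leq\beta|x|\,D(-|x|).
\]
By eq.~(\ref{laplace}), $\wt v$ is entire and is $O(\beta)$ on compact sets. On the imaginary axis $\wt v/\wt F$ equals $\wt u$, which is bounded, so it has no poles there. Apply the maximum principle on small fixed circles around any zeros of $\wt F$ on that axis. We obtain $\wt u(i\omega)=O(\beta)$, locally uniformly in real $\omega$. Thus $u\rightarrow0$ against Schwartz functions whose Fourier transforms have compact support. These are dense in the Schwartz space, and $\int|u|(1+x^{2})^{-2}dx\leq C$ by eq.~(\ref{mass}). This proves eq.~(\ref{odd}).

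The second step finds a profitable direction of change. Let $z$ be a zero of $\wt F$, of order $n$. Define the odd function
\[
\eta(x)=\pm\re\left(z^{-1}\sinh zx\right),
\]
and let $\eta_{>}$ equal $\eta$ for $x>0$ and zero otherwise. The continuous function $F*\eta_{>}$ is not identically zero, because its transform at large real $p$ is not. Choose the sign so that it is negative somewhere, and let $w\geq0$ be a smooth bump supported there. Then $W=F*w$ satisfies $\int\eta_{>}W<0$, and both $W$ and $W'$ decay faster than any exponential. A best rule must minimise, among exact rules, the weighted rejection rate
\begin{equation}
L(A)=\int(1-K)\,w=\int(1-A)\,W.
\end{equation}

Put $\mu=|z|+1$. For any $\delta>0$ there is a cosine polynomial $P$ with
\[
|P(x)-\eta(|x|)|\leq\delta\cosh\mu x
\]
for all $x$, whose frequencies $\omega$ all have $\wt F(i\omega)\neq0$. To obtain it, continue $\eta(|x|)$ periodically from a long interval $[-R,R]$ and approximate the result uniformly. Only countably many $R$ give a forbidden frequency. Dividing each term by the corresponding value of $\wt F$, we find an even function $h_{1}$ with $F*h_{1}=P+2\delta\cosh\mu x$. The function $\phi=\eta+F*h_{1}$ satisfies
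\[
\delta\cosh\mu x\leq\phi(x)-2\eta_{>}(x)\leq3\delta\cosh\mu x.
\]
Fix $\delta$ so small that $\int\phi W=-c_{0}<0$. There are then a compact interval $J\subset(0,\infty)$ and a constant $C_{1}>0$ such that $\phi\geq-C_{1}$ on $J$ and $\phi\geq\delta/2$ elsewhere.

The zero of $\wt F$ lets us produce the odd part of $\phi$ from an even function. From eq.~(\ref{G}),
\begin{multline*}
G(\cosh px)=\tfrac12e^{-\beta x/2}\bigl[e^{px}\wt F(p+\beta/2)\\
+e^{-px}\wt F(p-\beta/2)\bigr].
\end{multline*}
Differentiate $n-1$ times in $p$ and set $p=z$. Here $\wt F^{(n-1)}(z\pm\beta/2)=\pm\frac12\beta\wt F^{(n)}(z)+O(\beta^{2})$, and all lower derivatives are $O(\beta^{2})$. So define the even function
\[
H=\beta h_{1}\pm\re\left[\frac{2}{z\wt F^{(n)}(z)}\,\partial_{p}^{n-1}\cosh px\Big|_{p=z}\right],
\]
with the same sign as in $\eta$. With $r=\mu+1$ it satisfies
\begin{equation}
|GH-\beta\phi|\leq C\beta^{2}e^{r|x|},\qquad e^{-\beta x/2}|H|\leq Ce^{r|x|}.\label{GH}
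\end{equation}

The third step cuts off $H$ without spoiling these signs. Define $X$ by $e^{3rX}=\beta^{-1/8}$. Let $h$ equal $H$ for $|x|\leq X$, $|H|$ for $X<|x|\leq3X$, and zero beyond. We claim that
\begin{gather}
|Gh|\leq C\beta^{-1/8},\qquad|Gh|\leq\beta^{3}e^{-x}\ \ (x\geq4X),\label{size}\\
Gh\geq-2C_{1}\beta\ \text{on }J,\qquad Gh\geq-\beta^{3}\ \text{off }J,\label{sign}\\
\int(Gh)\,W=-c_{0}\beta+O(\beta^{2}).\label{gain}
\end{gather}
Note that $Gh$ is the convolution of $e^{-\beta x/2}h$ with the positive measure $e^{-\beta y}F\leq e^{|y|}F$. Since $X$ is proportional to $\log(1/\beta)$, each integral $\int_{|y|>X}e^{k|y|}F(dy)$ is smaller than every power of $\beta$.

Equation~(\ref{size}) follows, because $e^{-\beta x/2}|h|\leq C\beta^{-1/8}$, and for $x\geq4X$ only $y\geq x/4$ contributes. For $|x|\leq2X$ we use $h\geq H$ on $[-3X,3X]$ to get
\[
Gh\geq GH-O(\beta^{4})\geq\beta\phi-O(\beta^{15/8}).
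\]
For $|x|>2X$, negative values of $h$ contribute only through $|y|>X$. Together these give eq.~(\ref{sign}). Finally, $h-H$ vanishes on $[-X,X]$, while $\int W(x+y)e^{|y|}F(dy)$ decays faster than any exponential in $x$. Hence $\int G(h-H)\,W=O(\beta^{2})$, and eq.~(\ref{gain}) follows from eq.~(\ref{GH}).

The last step deals with the possibility that $A$ touches $0$ or $1$ on a complicated set. We smooth it on two scales, a short one to keep it away from $0$ and a longer one to keep it away from $1$. Fix a smooth even probability density $\rho$ supported in $[-1,1]$. For $0<\epsilon\leq1$, let $S_{\epsilon}$ be convolution with the probability density proportional to $e^{-\beta y/2}\rho(y/\epsilon)$. That density is balanced, so $S_{\epsilon}A$ is an exact rule. Equation~(\ref{mass}) and the decay of $W'$ give
\begin{equation}
L(S_{\epsilon}A)\leq L(A)+C_{2}\beta\epsilon,\label{cost}
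\end{equation}
with $C_{2}$ independent of $\epsilon$. Put $x_{J}=\min J$ and $a=4C_{1}/x_{J}$, and fix $\epsilon$ with $aC_{2}\epsilon\leq c_{0}/2$. Then
\begin{align}
1-S_{\sqrt\beta}A&\leq C\sqrt{\beta}X^{2}\leq\tfrac12\quad\text{for }x\leq4X,\label{room0}\\
1-S_{\epsilon}A&\geq\beta x_{J}/2\quad\text{on }J.\label{room1}
\end{align}
The first follows from eq.~(\ref{mass}), and the second from eq.~(\ref{odd}) with $B\geq0$.

Now set $t=\beta^{1/4}$ and
\begin{multline}
A'=(1-at-\beta^{2})\,S_{\sqrt\beta}A+at\,S_{\epsilon}A\\
+\tfrac12\beta^{2}\Ag-t\,Gh.
\end{multline}
By linearity $F*A'$ is balanced. Equations~(\ref{sign}) and (\ref{room1}) give
\[
1-A'\geq at(1-S_{\epsilon}A)+\tfrac12\beta^{2}+t\,Gh\geq0.
\]
For $x\leq4X$, eqs.~(\ref{size}) and (\ref{room0}) give $A'\geq\frac13-C\beta^{1/8}>0$. For $x\geq4X$ we have $\Ag\geq\frac13e^{-\beta x}$, so $A'\geq0$ by eq.~(\ref{size}). Thus $A'$ is an exact rule. But eqs.~(\ref{gain}) and (\ref{cost}) give
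\[
L(A')\leq L(A)-\tfrac12c_{0}\beta^{5/4}+O(\beta^{3/2})<L(A).
\]
This contradiction proves Theorem 2.

For light tails the absence of zeros is very restrictive, and the penalty rule turns out to be an isolated case.

\medskip\noindent\textbf{Theorem 3.} \emph{Let $F$ be symmetric, with tails lighter than Poisson in the sense that
\begin{equation}
\frac{\log\operatorname{Prob}(|\xi|>x)}{x\log x}\rightarrow-\infty\qquad(x\rightarrow\infty).\label{tails}
\end{equation}
If $F$ is Gaussian, possibly with zero variance, there is a best rule at every temperature. Otherwise there is none at any sufficiently high temperature.}\medskip

The Gaussian case was covered by Theorem 1. In general, eq.~(\ref{tails}) bounds the tail probability by $C_{k}e^{-kx\log x}$ for every $k$. Integrating gives $\log\wt F(\lambda)=O(e^{\lambda/k})$ as $\lambda\rightarrow\infty$, so that
\[
\log^{+}\log\max_{|p|=\lambda}|\wt F(p)|=o(\lambda).
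\]
Ostrovskii's extension of the Marcinkiewicz theorem \cite{ostrovskii} states that an entire characteristic function with this growth and without zeros is Gaussian. Every other $F$ is therefore covered by Theorem 2, which completes the proof.

In particular no nonzero bounded symmetric error has a best rule at high temperature. This includes the rectangular errors mentioned in Ref.~\cite{bfb}, and averages of any fixed number of them. Condition (\ref{tails}) is sharp. A multiple of the difference of two independent Poisson variables of equal mean can give any finite negative limit there, and it has a best rule at high temperature by Theorem 1.

For integer errors we can close the gap between Theorems 1 and 2. As before, rules must be exact for real energy changes.

\medskip\noindent\textbf{Theorem 4.} \emph{Let $F$ be symmetric and supported on the integers, with all exponential moments finite. If $F$ is infinitely divisible, there is a best rule at all sufficiently high temperatures. Otherwise there is none at any sufficiently high temperature.}\medskip

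An infinitely divisible distribution on the integers has finite $\Pi$ \cite{sato}, so the first assertion follows from Theorem 1. For the second, Theorem 2 lets us assume that $\wt F$ has no zeros. It is then positive on the imaginary axis, being real there. So $\log\wt F$ is entire, even and $2\pi i$-periodic. Its Fourier series has the form (\ref{lk}), with $\sigma=0$ and with real masses $\pi_{1},\pi_{2},\dots$ at the positive integers which decay faster than any exponential. (Such signed representations are studied in Ref.~\cite{lindner}.) Since $F$ is not infinitely divisible, some $\pi_{j}$ is negative.

The measures $\ell$, $\ell^{-1}$ and $s=F*\ell^{-1}$ are now signed measures on the integers with all exponential moments, and eqs.~(\ref{ell})--(\ref{reduce}) still hold. For small $\beta$ the lemma applies, so $A_{\star}$ is an exact rule. Expanding $\ell$ in convolution powers of $\Lambda$ shows also that its mass at $j$ is
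\[
\ell_{j}=\beta j\pi_{j}+O(\beta^{2})<0.
\]

Fix such a $\beta$, and suppose that $A$ is best. Comparing transforms as in eq.~(\ref{laplace}) gives
\[
\int(1-A)\,e^{-\lambda x}dx\leq\int(1-A_{\star})\,e^{-\lambda x}dx\leq\frac1\lambda.
\]
Letting $\lambda\rightarrow\infty$ shows that $A=1$ for $x<0$. The balanced function $\ell*A$ is then $1$ for $x<0$, so it is $M$, and $A=A_{\star}$.

To beat $A_{\star}$, let $I=[\frac18,\frac38]$ and let $\chi$ be the indicator of $-j-I$. Let $\psi_{-}$ equal $\ell*\chi$ for $x<0$ and zero otherwise, and put $\psi_{+}(x)=e^{-\beta x}\psi_{-}(-x)$. Then $\psi=\psi_{-}+\psi_{+}$ is balanced and has compact support. Consider
\[
A'=A_{\star}-t\,\ell^{-1}*\psi.
\]
For $x<\frac18$ we have $\psi=\ell*\chi$, and hence $\ell^{-1}*\psi=\chi$. For $x\geq\frac18$ we have $\ell^{-1}*\psi=O(e^{-\beta x})$, while by the lemma $A_{\star}$ is at least $\frac12e^{-\beta x}$ and is bounded away from $1$. So $A'$ is a rule for small $t>0$, and it is exact by eq.~(\ref{reduce}).

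The change in $K$ is $-t\,s*\psi$. The functions $s*\psi_{+}$ and $s*\psi_{-}$ live on the disjoint sets $I+\mathbb{Z}$ and $-I+\mathbb{Z}$, so
\[
\int_{I+\mathbb{Z}}(K'-K)\,e^{-\lambda\Delta}d\Delta=-t\,\wt s(\lambda)\,\wt\psi_{+}(\lambda).
\]
Here $\wt s(\lambda)>0$ by eq.~(\ref{s}). The leftmost piece of $\psi_{+}$ is $\ell_{j}e^{-\beta x}$ on $I$, so $\wt\psi_{+}(\lambda)<0$ for large $\lambda$. Hence $K'>K$ on a set of positive measure, which proves Theorem 4.

The restriction to high temperature in Theorems 2--4 cannot simply be dropped. Integer errors with weights proportional to $e^{-\alpha n^{2}/2}$ have no best rule at high temperature, by Theorem 3. Yet at $\beta=\alpha$ their distribution becomes balanced when shifted by $-\frac12$. The argument at eq.~(\ref{reduce}) needs $\wt s\neq0$ only almost everywhere on the line, and so shows that $M(x+\frac12)$ is best at that temperature.

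We have no classification at a fixed temperature, and none for asymmetric errors. Even at high temperature two kinds of symmetric error remain open: infinitely divisible errors which violate eq.~(\ref{small}), and other errors to which neither Theorem 2 nor Theorem 4 applies. Our proofs also give no useful estimate of the size of the available gains.

Where a best rule exists, it can be computed once from the errors and the temperature and then used for any system. Where none exists, every exact rule is beaten by another for some energy changes. The rule with the highest acceptance rate then depends on which moves the system proposes, a dependence which neither exact energies nor Gaussian errors reveal.

\end{document}
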